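\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\Kt}{K_{\rm train}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\rm HS}}

\title{Polynomial-time classical computation of the neural tangent kernel\\ of quantum neural networks with non-Clifford encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

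\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time classical algorithm to estimate the Neural Tangent Kernel (NTK) of data re-uploading quantum neural networks of arbitrary width, depth and connectivity. The networks are made of Clifford gates and Pauli rotations, and each rotation angle is the sum of a uniformly initialized parameter and an arbitrary real function of the input. This extends the theorem of Melchor Hernandez, Pastorello and De Palma, which requires a Clifford encoding, and also lowers its cost. In particular, the time needed for the expected output of the infinitely wide trained network drops from the sixth to the second power of the number of examples. The main tool is an exact classical sampler for the Fourier spectrum of the circuit. The running time remains polynomial for all input states whose Pauli expectation values can be estimated efficiently, and this condition is necessary. If the input and the parameter are instead allowed to rotate a qubit about different axes, estimating the NTK is BQP-hard.
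\end{abstract}

\tableofcontents

\section{Introduction}

A quantum neural network assigns to an input $x$ the expectation value $f_\theta(x)$ of an observable, measured after a circuit that depends on $x$ and on trainable parameters $\theta\in\mathbb{R}^L$. Its power depends strongly on how $x$ enters the circuit. Real data are usually encoded in rotation angles. In the data re-uploading scheme \cite{PS}, this is done throughout the circuit, by adding functions of the input to the trainable angles.

Training is best understood at large width. Under suitable hypotheses on the light cones, the trained model converges to a Gaussian process whose mean is a kernel predictor \cite{GD,MGPD}. The kernel is the \emph{analytic} NTK \cite{Jacot},
\begin{equation}\label{eq:NTK}
K(x,x')=\E_\theta\left[\nabla_\theta f_\theta(x)^T\,\nabla_\theta f_\theta(x')\right],
\end{equation}
where the average is over the initialization. Whether such a predictor can give a quantum advantage thus depends on the classical complexity of $K$.

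Melchor Hernandez, Pastorello and De Palma \cite{MPD} proved that $K$ can be estimated efficiently if the trainable gates are uniformly initialized Pauli rotations and all other gates, including those that encode $x$, are Clifford. They replace each uniform angle by a random multiple of $\pi/2$, which makes the whole circuit Clifford. They leave open the cases of non-Clifford encodings and of nonuniform initializations, and they expect that their exponents can be improved.

\subsection{Our contribution}

We consider the $n$-qubit networks
\begin{gather}
f_\theta(x)=\tr\left(\rho_x\,U_{x,\theta}^\dagger\,O\,U_{x,\theta}\right),\label{eq:model}\\
U_{x,\theta}=U_x^{(L)}\,e^{-\frac i2(\theta_L+\varphi_L(x))P_L}\cdots U_x^{(1)}\,e^{-\frac i2(\theta_1+\varphi_1(x))P_1}\,U_x^{(0)}.\label{eq:circuit}
\end{gather}
The $U_x^{(\ell)}$ are Clifford, the $P_\ell$ are Pauli operators, and $O$ is a combination of $m$ Pauli operators with coefficients in $[-1,1]$. The functions $\varphi_\ell$ are arbitrary, and $\theta$ is initialized uniformly. The setting of \cite{MPD} is $\varphi=0$ and $\rho_x=|0^n\rangle\langle0^n|$.

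\begin{thm}[Informal statement of Theorem \ref{thm:K}]\label{inf:K}
Let $\rho_x=|0^n\rangle\langle0^n|$. For every encoding $\varphi$, a classical algorithm estimates $K(x,x')$ within $\epsilon$, with probability at least $1-\delta$, from
\[
N=\left\lceil\frac{2L^2m^4}{\epsilon^2}\log\frac2\delta\right\rceil
\]
samples, each of which costs $O(Ln^2)$ operations.
\end{thm}

The reduction to Clifford angles does not reach this result. By shifting $\theta$ one can make the circuit at $x$ Clifford, but the circuit at $x'$ is then left with $L$ rotations by the arbitrary angles $\varphi_\ell(x')-\varphi_\ell(x)$, and such circuits are universal.

We expand the model in the characters $e^{i\omega\cdot\theta}$, $\omega\in\{-1,0,1\}^L$. In this basis $\varphi$ only changes the phases of the coefficients. We show that, for a Pauli observable, one can draw $\omega$ with probability \emph{exactly} equal to the squared modulus of its coefficient. The frequency is obtained as the record of a sequence of stabilizer measurements on the observable, regarded as a vector. The initial state seems to demand a postselection on $|0^n\rangle$, at a cost of $2^n$. We avoid it by accepting every basis state and correcting the signs of $\omega$ afterwards.

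The sampler also gives a faster algorithm for the mean $\mu_\infty$ of the trained Gaussian process. Let $d$ be the number of examples, $Y$ the vector of labels, and $\lambda$ the smallest eigenvalue of the NTK on the training inputs.

\begin{thm}[Informal statement of Theorem \ref{thm:mu}]\label{inf:mu}
In the setting of Theorem \ref{inf:K}, $\mu_\infty(x)$ can be estimated within a small $\epsilon$ from
\[
\widetilde O\left(\frac{d\,L^2m^4\,\|Y\|_2^2}{\lambda^2\epsilon^2}\right)
\]
samples, each of which costs $O(d\,m\,Ln^2)$ operations.
\end{thm}

The following table compares the leading terms, without logarithms and preprocessing. Since $\lambda\le Lm^2$, every row is an improvement even for $\varphi=0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & Ref.~\cite{MPD}, $\varphi=0$ & This work, any $\varphi$\\\hline
$K$, operations & $L^4m^5n^2/\epsilon^2$ & $L^3m^4n^2/\epsilon^2$\\
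$\mu_\infty$, samples & $d^3L^4m^8\|Y\|_2^2/(\lambda^4\epsilon^2)$ & $dL^2m^4\|Y\|_2^2/(\lambda^2\epsilon^2)$\\
$\mu_\infty$, operations & $d^4(d^2+mn^2)L^6m^8\|Y\|_2^2/(\lambda^4\epsilon^2)$ & $d^2L^3m^5n^2\|Y\|_2^2/(\lambda^2\epsilon^2)$
\end{tabular}
\end{center}

\begin{rem}
The number of samples for $K$ is printed in \cite{MPD} with a factor $m^2$. The tail bound proved there gives $m^4$, which is what the table uses. That estimator does need the fourth power: for $f_\theta=m\cos\theta$, its samples equal $0$ and $m^2$ with equal probability. Our operation count is within the printed one too whenever $m\le L$. In the last row we quote the stated bound; an intermediate count in \cite{MPD} scales as $d^5$.
\end{rem}

Our third result determines which input states can be added to the model.

\begin{thm}[Informal statement of Theorem \ref{thm:states}]\label{inf:states}
The NTK of all networks \eqref{eq:model} with input states $\rho_x$, ancillas allowed, can be estimated in classical polynomial time if and only if the Pauli expectation values of the $\rho_x$ can.
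\end{thm}

Two elementary propositions complement these theorems. Proposition \ref{prop:hard} shows that it is essential for $\theta_\ell$ and $\varphi_\ell(x)$ to share their generator. Proposition \ref{prop:sym} shows that, for $\varphi=0$, any independent symmetric initialization is allowed.

Besides \cite{MPD}, the closest works are the following. Heyraud \emph{et al.}~\cite{Heyraud} reduce second moments to Clifford circuits when the fixed gates are Clifford and the angles are symmetric with $\E\cos^2\theta_\ell\ge|\E\cos\theta_\ell|$. Campbell \emph{et al.}~\cite{Campbell} express the averaged NTK with rotation encodings as a weighted Gram matrix of Fourier coefficients, as we do in \eqref{eq:parseval}. They evaluate it by a two-copy propagation whose worst-case cost is exponential. Angrisani \emph{et al.}~\cite{Angrisani} simulate circuits with locally scrambling layers, in quasi-polynomial time at inverse-polynomial precision. We assume no scrambling.

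Single Fourier coefficients of Clifford and Pauli-rotation circuits are known to be efficiently computable \cite{Fontana,Nemkov}. Sampling of Pauli paths is also known \cite{Nemkov,Angrisani}, but it produces monomials in sines and cosines, and a translation by $\varphi$ mixes exponentially many of these. Stabilizer descriptions of the spectrum for commuting rotations appear in \cite{Yu}, and a quantum Fourier sampler for more general circuits in \cite{Barthe}. The need for a samplable frequency distribution adapted to the circuit is a known obstacle to dequantization by random features \cite{Landman,Sweke}.

To our knowledge, the exact classical sampler and its extension to general input states are new. We combine them with standard tools: stabilizer updates \cite{AG}, the estimation of overlaps from samples and amplitudes \cite{VdN} (in the symmetric form also used in \cite{Egginger}), averaged stochastic gradient descent \cite{BM}, which was combined with random features in \cite{Dai}, and the tree search for heavy outcomes \cite{KM,SV}.

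\subsection{Outline}
Section \ref{sec:pre} fixes the notation and derives the Fourier form of the NTK. Section \ref{sec:res} contains the algorithms and the formal statements, which are proved in Section \ref{sec:proofs}. Section \ref{sec:concl} discusses consequences and open problems. Appendix \ref{app} recalls Hoeffding's inequality.

\section{Preliminaries}\label{sec:pre}

\subsection{Training data}
The feature space $\X$ is any set, possibly infinite. The training inputs are $x^{(1)},\dots,x^{(d)}\in\X$, and their labels form the vector $Y\in\mathbb{R}^d$.

\subsection{The Pauli group and the Clifford group}
A \emph{Pauli string} is a tensor product of $n$ matrices from $\{I,\sX,\mathsf Y,\sZ\}$. The Pauli group $\mathbf P_n$ consists of the strings multiplied by $\pm1$ or $\pm i$, and the Clifford group $\mathbf C_n$ is its unitary normalizer. Each element of $\mathbf P_n$ is proportional to a unique $\sX^u\sZ^v$, and we call $(u,v)\in\mathbb F_2^{2n}$ its \emph{binary vector}.

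We count bit operations, real arithmetic, evaluations of elementary functions and uniform random draws as elementary operations. A product or a commutation test in $\mathbf P_n$ costs $O(n)$. Clifford gates $U$ are given by tableaux, so that $R\mapsto U^\dagger RU$ costs $O(n^2)$ for $R\in\mathbf P_n$, as in \cite{AG,MPD}.

We use the normalized norm $\hs A^2=2^{-n}\tr A^\dagger A$. For a self-adjoint $G\in\mathbf P_n$, set
\begin{equation}\label{eq:E}
\cE^G_0(A)=\frac{A+GAG}2,\qquad
\cE^G_{\pm1}(A)=\frac{I\pm G}2\,A\,\frac{I\mp G}2=\frac{A-GAG}{2}\;\frac{I\mp G}{2}.
\end{equation}
These maps select the block-diagonal part and the two off-diagonal blocks of $A$ with respect to the eigenspaces of $G$. Therefore
\begin{equation}\label{eq:rot}
e^{i\theta G/2}A\,e^{-i\theta G/2}=\sum_{w=-1}^1e^{iw\theta}\,\cE_w^G(A),\qquad
\sum_{w=-1}^1\hs{\cE^G_w(A)}^2=\hs A^2.
\end{equation}

\subsection{Assumptions on the architecture}
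In \eqref{eq:circuit}, $L\ge1$ and the $P_\ell\in\mathbf P_n$ are self-adjoint. The gates $U_x^{(\ell)}\in\mathbf C_n$ and the angles $\varphi_\ell(x)\in\mathbb R$ depend on $x$ in any way and are supplied with it. The observable is
\[
O=\sum_{k=1}^mc_kO_k,\qquad O_k=O_k^\dagger\in\mathbf P_n,\qquad 0<|c_k|\le1,
\]
with real $c_k$. We put
\[
C=\sum_{k=1}^m|c_k|\le m,\qquad B=LC^2.
\]

\begin{defn}
A family of $n$-qubit states $\rho_x$ is \emph{Pauli-accessible} if a randomized classical algorithm, given $x$, a Pauli string $R$ and $\eta,\beta\in(0,1)$, estimates $\tr\rho_xR$ within $\eta$ with probability at least $1-\beta$, in time polynomial in $n$, $1/\eta$ and $\log(1/\beta)$.
\end{defn}

Examples are product states, matrix product states of polynomial bond dimension, and the computationally tractable states of \cite{VdN}. The latter include $D_x|+\rangle^{\otimes n}$ for every efficiently computable diagonal unitary $D_x$.

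\subsection{The neural tangent kernel}
The first assumption holds everywhere except in Proposition \ref{prop:sym}. The second is needed only for statements about $\mu_\infty$.

\begin{ass}\label{ass:unif}
At initialization, $\theta$ is uniform on $[0,2\pi)^L$.
\end{ass}

\begin{ass}\label{ass:inv}
For $\Kt=(K(x^{(i)},x^{(j)}))_{i,j}$, we are given $\lambda,H>0$ such that $\Kt\ge\lambda I$ and $Y^T\Kt^{-1}Y\le H$. For $Y\neq0$ one can always take $H=\|Y\|_2^2/\lambda$.
\end{ass}

With $\kappa_x=(K(x,x^{(i)}))_{i=1}^d$, define
\[
\mu_\infty(x)=\kappa_x^T\,\Kt^{-1}\,Y.
\]
For networks that satisfy the hypotheses of \cite{GD,MGPD}, which include $\E_\theta f_\theta(x)=0$, this is the mean of the limit Gaussian process after infinitely long gradient flow on the quadratic loss. Our algorithms do not use those hypotheses.

Fix $x$ and $k$. As in \cite{Nemkov}, we move the Clifford gates to the end of the circuit by setting
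\[
W_\ell=U_x^{(\ell-1)}\cdots U_x^{(0)},\qquad G_\ell=W_\ell^\dagger P_\ell W_\ell,\qquad Q=W_{L+1}^\dagger O_kW_{L+1}.
\]
Then $U_{x,\theta}=W_{L+1}\,e^{-\frac i2(\theta_L+\varphi_L(x))G_L}\cdots e^{-\frac i2(\theta_1+\varphi_1(x))G_1}$. For $\omega\in\Omega=\{-1,0,1\}^L$, let
\begin{equation}\label{eq:A}
A_\omega=\cE^{G_1}_{\omega_1}\circ\cdots\circ\cE^{G_L}_{\omega_L}(Q),\qquad
a_{x,k}(\omega)=e^{i\omega\cdot\varphi(x)}\tr(\rho_xA_\omega).
\end{equation}
The dependence of $G_\ell$, $Q$ and $A_\omega$ on $(x,k)$ is left implicit. By \eqref{eq:rot}, the $a_{x,k}(\omega)$ are the Fourier coefficients of $\theta\mapsto\tr(\rho_xU_{x,\theta}^\dagger O_kU_{x,\theta})\in[-1,1]$. Hence
\[
f_\theta(x)=\sum_{\omega\in\Omega}F_x(\omega)\,e^{i\omega\cdot\theta},\qquad F_x=\sum_kc_k\,a_{x,k}.
\]
Write $|\omega|=\sum_\ell\omega_\ell^2\le L$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
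\sum_\omega|a_{x,k}(\omega)|^2\le1,\qquad
K(x,x')=\sum_\omega|\omega|\,\re\left(F_x(\omega)\overline{F_{x'}(\omega)}\right),\qquad |K(x,x')|\le B.
\end{equation}

\section{Our Results}\label{sec:res}

\subsection{Classical algorithms based on Fourier sampling}
In this subsection and the next, $\rho_x=|0^n\rangle\langle0^n|$. To \emph{measure $G$} on an operator $A\ne0$ means to draw $w\in\{-1,0,1\}$ with probability $\hs{\cE_w^G(A)}^2/\hs A^2$ and to replace $A$ by $\cE^G_w(A)$.

\begin{algorithm}[Fourier sampling for $(x,k)$]\label{alg:F}~
\begin{enumerate}
\item Start from $A=Q$. For $\ell=L,\dots,1$, measure $G_\ell$ and call the outcome $\omega_\ell$.
\item Measure $\sZ_1,\dots,\sZ_n$. As soon as an outcome is nonzero, return the symbol $\bot$.
\item Draw $z\in\{0,1\}^n$ with probability proportional to $|\langle z|A|z\rangle|^2$.
\item Reverse the sign of $\omega_\ell$ for each $\ell$ such that $G_\ell$ anticommutes with $\sX^z$. Return $\omega$.
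\end{enumerate}
\end{algorithm}

\begin{algorithm}[Estimation of $K(x,x')$]\label{alg:K}
Return the average $\tilde K(x,x')$ of $N$ independent copies of the following variable $\xi(x,x')$.
\begin{enumerate}
\item Draw $k$ and $k'$ independently from the distribution $(|c_k|/C)_k$.
\item Toss a fair coin, and run Algorithm \ref{alg:F} for $(x,k)$ or for $(x',k')$ accordingly.
\item If the output is $\bot$, set $\xi=0$. If it is $\omega$, compute $a=a_{x,k}(\omega)$ and $a'=a_{x',k'}(\omega)$, and set
\[
\xi=C^2\sgn(c_kc_{k'})\,|\omega|\,\frac{2\re(a\overline{a'})}{|a|^2+|a'|^2}.
\]
\end{enumerate}
\end{algorithm}

To estimate $\mu_\infty$ we use a random $d\times d$ matrix $M$ of rank at most two. Draw $i\in\{1,\dots,d\}$ uniformly, draw $k$ with probability $|c_k|/C$, and run Algorithm \ref{alg:F} for $(x^{(i)},k)$. If the output is $\bot$, set $M=0$. If it is $\omega$, set
\begin{equation}\label{eq:M}
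M=\frac{|\omega|}{q(\omega)}\re\left(\Psi_\omega\Psi_\omega^\dagger\right),\qquad
\Psi_\omega=\left(F_{x^{(j)}}(\omega)\right)_{j=1}^d,\qquad
q(\omega)=\frac1{dC}\sum_{j,k}|c_k|\,|a_{x^{(j)},k}(\omega)|^2,
\end{equation}
where the real part is taken entrywise.

\begin{algorithm}[Estimation of $\mu_\infty(x)$]\label{alg:mu}
Given $\gamma>0$ and integers $N,J$, return the median $\tilde\mu_\infty(x)$ of $J$ independent runs of the following procedure.
\begin{enumerate}
\item With independent copies $M_t$ of $M$, compute
\[
\alpha_0=0,\qquad\alpha_{t+1}=\alpha_t-\gamma(M_t\alpha_t-Y),\qquad\bar\alpha=\frac1N\sum_{t=N}^{2N-1}\alpha_t.
\]
\item If $\bar\alpha=0$, output $0$. Otherwise output the average of $N$ independent copies of $\|\bar\alpha\|_1\sgn(\bar\alpha_i)\,\xi(x,x^{(i)})$, where each copy draws $i$ with probability $|\bar\alpha_i|/\|\bar\alpha\|_1$.
\end{enumerate}
\end{algorithm}

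\subsection{Sample and computational complexity}

\begin{thm}[Exact Fourier sampling]\label{thm:F}
Algorithm \ref{alg:F} returns each $\omega\in\Omega$ with probability $|a_{x,k}(\omega)|^2$, and $\bot$ with the remaining probability. After a preprocessing of $O(L^2n^2)$ operations that depends only on $x$, one run costs $O(Ln^2)$ operations. The exact evaluation of $a_{x,k}(\omega)$ at any given $\omega$ has the same cost.
\end{thm}

\begin{thm}[Formal statement of Theorem \ref{inf:K}]\label{thm:K}
Let $x,x'\in\X$, $\epsilon>0$ and $0<\delta<1$. With
\[
N=\left\lceil\frac{2B^2}{\epsilon^2}\log\frac2\delta\right\rceil,
\]
the output of Algorithm \ref{alg:K} is unbiased and satisfies $|\tilde K(x,x')-K(x,x')|<\epsilon$ with probability at least $1-\delta$. Its cost is $O(m+L^2n^2+NLn^2)$ operations.
\end{thm}

\begin{thm}[Formal statement of Theorem \ref{inf:mu}]\label{thm:mu}
Let Assumption \ref{ass:inv} hold, and let $\epsilon>0$ and $0<\delta<1$. Set
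\[
\zeta=\min\left\{1,\frac{\epsilon^2}{24BH}\right\},\qquad
\gamma=\frac\zeta{2dB},\qquad
N=\left\lceil\frac{2dB}{\zeta\lambda}\log\frac e\zeta\right\rceil,
\]
and let $J\ge8\log(1/\delta)$ be odd.
\begin{enumerate}
\item[(a)] For each $x\in\X$, Algorithm \ref{alg:mu} satisfies $|\tilde\mu_\infty(x)-\mu_\infty(x)|<\epsilon$ with probability at least $1-\delta$. It draws at most $3JN$ Fourier samples and costs $O(dL^2n^2+JN\,d\,m\,Ln^2)$ operations. Step 1 does not depend on $x$, and each further input costs $O(L^2n^2+JNLn^2)$ operations.
\item[(b)] If $\X$ is finite and $J\ge8\log(|\X|/\delta)$, then with probability at least $1-\delta$ the error is less than $\epsilon$ on all of $\X$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:mult}
The proof of Theorem \ref{thm:K} works for any bounded, efficiently computable real weight in place of $|\omega|$, with $B$ replaced by $C^2$ times the bound. The indicator of $\omega\ne0$ gives the covariance at initialization, which is the other kernel that enters the limit Gaussian process. One can also let $\varphi$ depend differentiably on trainable weights $\vartheta$, initialized independently of $\theta$. The full NTK is then obtained by drawing $\vartheta$ and using the weight $|\omega|+\nabla_\vartheta(\omega\cdot\varphi(x))^T\nabla_\vartheta(\omega\cdot\varphi(x'))$, provided that it is bounded.
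\end{rem}

\subsection{Input states, generators and initializations}

\begin{thm}[Formal statement of Theorem \ref{inf:states}]\label{thm:states}~
\begin{enumerate}
\item[(a)] Let $(\rho_x)$ be Pauli-accessible. For every network \eqref{eq:model}, $K(x,x')$ can be estimated within $\epsilon$, with probability at least $1-\delta$, in classical time polynomial in $n$, $L$, $m$, $1/\epsilon$ and $\log(1/\delta)$. Under Assumption \ref{ass:inv} the same holds for $\mu_\infty(x)$, with a further polynomial dependence on $d$, $1/\lambda$ and $\|Y\|_2$.
\item[(b)] Conversely, suppose that such an algorithm for $K$ exists for the input states $|0\rangle\langle0|\otimes\rho_x$, even if only for $L=1$, $m=2$ and $\varphi=0$. Then $(\rho_x)$ is Pauli-accessible.
\end{enumerate}
\end{thm}

\begin{prop}[Different generators]\label{prop:hard}
Replace the $\ell$-th rotation in \eqref{eq:circuit} by $e^{-i\theta_\ell\sX_j/2}\,e^{-i\varphi_\ell(x)\sZ_j/2}$, for a qubit $j=j(\ell)$. For these networks, estimating $K(x,x)$ within $1/20$ is hard for $\mathsf{PromiseBQP}$, already with $\rho_x=|0^n\rangle\langle0^n|$, $m=2$ and $C=1$.
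\end{prop}

\begin{prop}[Symmetric initializations]\label{prop:sym}
Let $\varphi=0$. Theorem \ref{thm:states}(a) remains true if the $\theta_\ell$ are independent with $\E\sin\theta_\ell=\E\sin2\theta_\ell=0$, and the numbers $\E\cos\theta_\ell$ and $\E\cos^2\theta_\ell$ are given.
\end{prop}

Proposition \ref{prop:sym} covers centered Gaussians of every width, whereas the condition of \cite{Heyraud} excludes the narrow ones.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

We first show that each $A_\omega$ has a short description, although it may contain exponentially many Pauli strings.

\begin{defn}
A \emph{stabilizer term} with $r$ generators is an operator
\[
A=s\,R\,\Pi,\qquad\Pi=\prod_{i=1}^r\frac{I+S_i}2,
\]
where $s>0$, $R\in\mathbf P_n$, and the $S_i\in\mathbf P_n$ are self-adjoint, commute with each other and have linearly independent binary vectors. The description is \emph{reduced} if each $S_i$ is assigned a \emph{pivot}: a coordinate at which its binary vector is $1$ and those of the other generators are $0$.
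\end{defn}

Here $0\le r\le n$, and $\Pi$ is a projector of rank $2^{n-r}$. Thus
\begin{equation}\label{eq:norms}
A^\dagger A=s^2\Pi,\qquad\|A\|_{\rm op}=s,\qquad\hs A^2=s^22^{-r}.
\end{equation}
The next lemma adapts the usual stabilizer update \cite{AG}.

\begin{lem}\label{lem:update}
Let $A$ be a stabilizer term with $r$ generators, in reduced form, and let $G\in\mathbf P_n$ be self-adjoint. Then $\cE^G_w(A)$ is zero or a stabilizer term with at most $r+|w|$ generators. With $O(n(r+1))$ operations one can decide which case holds and compute a reduced description.
\end{lem}

\begin{proof}
We first write $A=A^{\rm c}+A^{\rm a}$, where $A^{\rm c}$ commutes with $G$ and $A^{\rm a}$ anticommutes with $G$. Each part will be zero or a reduced stabilizer term with at most $r$ generators, all commuting with $G$.

If $G$ commutes with all the $S_i$, one part is $A$ and the other is zero, according to whether $R$ commutes with $G$. Otherwise, relabel so that $S_1$ anticommutes with $G$, and replace every other $S_i$ that anticommutes with $G$ by $S_1S_i$. This does not change $\Pi$. The new $S_2,\dots,S_r$ commute with $G$, and they keep their pivots because $S_1$ vanishes at those coordinates. If $\Pi'$ is their projector, then
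\[
A=\frac s2\,R\,\Pi'+\frac s2\,RS_1\,\Pi'.
\]
Exactly one of $R$ and $RS_1$ commutes with $G$, so this is the required splitting.

By \eqref{eq:E}, $\cE_0^G(A)=A^{\rm c}$ and $\cE_{\pm1}^G(A)=A^{\rm a}(I\mp G)/2$. Suppose $A^{\rm a}\neq0$. Multiply $\mp G$ by those generators of $A^{\rm a}$ at whose pivots the binary vector of $G$ is $1$. The result $S$ is self-adjoint, commutes with the generators and vanishes at all their pivots. Moreover, $A^{\rm a}(I\mp G)=A^{\rm a}(I+S)$. If $S=I$ or $S=-I$, then $\cE^G_{\pm1}(A)$ is $A^{\rm a}$ or zero, respectively. Otherwise, choose a nonzero coordinate of $S$ as its pivot, multiply by $S$ each generator that is nonzero there, and append $S$ to the list. The description is again reduced.

The whole procedure uses $O(r+1)$ products and commutation tests.
\end{proof}

The second ingredient is a symmetry. For a Pauli string $V$, define signs $\chi_{V,\ell}$ by $VG_\ell V=\chi_{V,\ell}G_\ell$, and let $\chi_V\omega=(\chi_{V,\ell}\,\omega_\ell)_\ell$. The map $\chi_V$ is an involution of $\Omega$.

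\begin{lem}\label{lem:sym}
For every Pauli string $V$ and every $\omega\in\Omega$, we have $VA_\omega V=\pm A_{\chi_V\omega}$.
\end{lem}

\begin{proof}
By \eqref{eq:E}, $V\cE_w^G(A)V=\cE_w^{VGV}(VAV)$ and $\cE_w^{-G}=\cE_{-w}^G$. Apply these identities to each factor of \eqref{eq:A}, and use $VQV=\pm Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:F}}

\subsubsection{The distribution of the output}
In a sequence of measurements, the conditional probabilities telescope. Since $\hs Q=1$, step 1 produces $\omega$ with probability
\begin{equation}\label{eq:p}
p(\omega)=\hs{A_\omega}^2.
\end{equation}
The composition of $\cE_0^{\sZ_1},\dots,\cE_0^{\sZ_n}$ maps an operator to its diagonal part. So the probability of producing $\omega$ and then passing step 2 is $2^{-n}\sum_z|\langle z|A_\omega|z\rangle|^2$. It follows that the algorithm reaches step 4 with the pair $(\omega,z)$ with probability
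\[
2^{-n}|\langle z|A_\omega|z\rangle|^2
=2^{-n}|\langle0^n|\sX^zA_\omega\sX^z|0^n\rangle|^2
=2^{-n}|a_{x,k}(\chi_{\sX^z}\omega)|^2,
\]
where the last equality uses Lemma \ref{lem:sym}. The output is $\chi_{\sX^z}\omega$. Given $\omega'\in\Omega$, each of the $2^n$ strings $z$ has exactly one $\omega$ with $\chi_{\sX^z}\omega=\omega'$. Summing over $z$ shows that $\omega'$ is returned with probability $|a_{x,k}(\omega')|^2$.

\subsubsection{The number of elementary operations}
The preprocessing computes $G_1,\dots,G_L$ with $O(L^2)$ Clifford conjugations. Computing $Q$ costs $O(Ln^2)$.

The operator $Q$ is a stabilizer term without generators. By Lemma \ref{lem:update} and \eqref{eq:norms}, a measurement costs $O(n(r+1))$, including the computation of its three probabilities. Step 1 therefore costs $O(Ln^2)$ and ends with $r\le\min\{n,L\}$. Zero outcomes do not increase $r$, so step 2 costs $O(n\cdot nL)$.

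After step 2, $A$ is diagonal. Expanding $\Pi$ expresses $A$ as a combination of $2^r$ distinct Pauli strings with nonzero coefficients, and all of them must be diagonal. Hence $R$ and the $S_i$ are diagonal, and
\begin{equation}\label{eq:diag}
\langle z|A|z\rangle=s\,\langle z|R|z\rangle\prod_{i=1}^r\frac{1+\langle z|S_i|z\rangle}2.
\end{equation}
Step 3 thus asks for a uniform solution of $r$ parity equations. Choose the bits outside the pivots uniformly, and solve each equation for its pivot bit. This step and step 4 cost $O(Ln)$.

To evaluate $a_{x,k}(\omega)$, perform the updates of step 1 with the prescribed outcomes $\omega_\ell$, and those of step 2 with outcomes zero. If the operator vanishes, the coefficient is zero. Otherwise use \eqref{eq:diag} at $z=0^n$ and multiply by $e^{i\omega\cdot\varphi(x)}$.\qed

\subsection{Proof of Theorem \ref{thm:K}}
Given $k$ and $k'$, Theorem \ref{thm:F} shows that $\omega$ is drawn with probability $\frac12(|a_{x,k}(\omega)|^2+|a_{x',k'}(\omega)|^2)$. Where this probability is zero, both coefficients vanish. By \eqref{eq:parseval},
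\begin{equation}\label{eq:xi}
\E\,\xi=\sum_{k,k'}c_kc_{k'}\sum_\omega|\omega|\re\left(a_{x,k}(\omega)\overline{a_{x',k'}(\omega)}\right)=K(x,x'),\qquad|\xi|\le B,
\end{equation}
where the bound follows from $2|aa'|\le|a|^2+|a'|^2$. By \eqref{eq:hoeffding}, the failure probability is at most $2e^{-N\epsilon^2/(2B^2)}\le\delta$.

We preprocess $x$ and $x'$, and build in time $O(m)$ an alias table from which $k$ is drawn in constant time. Each copy of $\xi$ then needs one Fourier sample and two coefficients, so it costs $O(Ln^2)$.\qed

\subsection{Proof of Theorem \ref{thm:mu}}

\subsubsection{The number of samples}
By Theorem \ref{thm:F}, the frequency in \eqref{eq:M} is drawn with probability $q(\omega)$. The Cauchy--Schwarz inequality gives $|F_x(\omega)|^2\le C\sum_k|c_k||a_{x,k}(\omega)|^2$, so
\[
\|\Psi_\omega\|_2^2\le dC^2q(\omega).
\]
In particular, $\Psi_\omega=0$ whenever $q(\omega)=0$. The matrix $M$ is positive semidefinite with trace at most $dB$. Together with \eqref{eq:parseval}, this yields
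\begin{equation}\label{eq:moments}
\E M=\Kt,\qquad\E M^2\le dB\,\Kt.
\end{equation}

Let $\alpha_*=\Kt^{-1}Y$, so that $\alpha_*^T\Kt\alpha_*\le H$ and $\|\alpha_*\|_2^2\le H/\lambda$. Set
\[
e_t=\alpha_t-\alpha_*,\qquad u_t=\E\|e_t\|_2^2,\qquad v_t=\E\,e_t^T\Kt e_t\ge\lambda u_t.
\]
The iteration reads
\[
e_{t+1}=e_t-\gamma\left[M_te_t+(M_t-\Kt)\alpha_*\right],
\]
with $M_t$ independent of $e_t$. The bracket has conditional mean $\Kt e_t$. By \eqref{eq:moments} and $\E(M-\Kt)^2\le\E M^2$, its expected squared norm is at most $2dB(v_t+H)$. Since $2\gamma dB=\zeta\le1$,
\begin{equation}\label{eq:rec}
u_{t+1}\le u_t-2\gamma v_t+\gamma\zeta(v_t+H)\le u_t-\gamma v_t+\gamma\zeta H.
\end{equation}

We have $\gamma\lambda\le1$ because $\lambda\le B$, and $\gamma\lambda N\ge\log(e/\zeta)\ge1$. Inserting $v_t\ge\lambda u_t$ in \eqref{eq:rec} gives
\[
u_t\le(1-\gamma\lambda)^t\,\frac H\lambda+\frac{\zeta H}\lambda\le\frac{2\zeta H}\lambda\qquad\text{for }t\ge N.
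\]
Summing \eqref{eq:rec} over $N\le t<2N$ then gives
\[
\frac1N\sum_{t=N}^{2N-1}v_t\le\frac{u_N}{\gamma N}+\zeta H\le3\zeta H.
\]
For $\bar e=\bar\alpha-\alpha_*$, convexity implies
\begin{equation}\label{eq:avg}
\E\,\bar e^T\Kt\bar e\le3\zeta H,\qquad
\E\|\bar\alpha\|_2^2\le2\|\alpha_*\|_2^2+2\,\E\|\bar e\|_2^2\le\frac{6H}\lambda.
\end{equation}

Let $\hat\mu$ be the output of one run. By \eqref{eq:xi}, given $\bar\alpha$, it has mean $\kappa_x^T\bar\alpha$ and variance at most $B^2\|\bar\alpha\|_1^2/N\le dB^2\|\bar\alpha\|_2^2/N$. The Cauchy--Schwarz inequality applied to \eqref{eq:NTK} gives $(\kappa_x^T\bar e)^2\le K(x,x)\,\bar e^T\Kt\bar e$. Using \eqref{eq:avg} and $1/(\lambda N)\le\gamma$, we obtain
\[
\E\left(\hat\mu-\mu_\infty(x)\right)^2\le3\zeta BH+6\gamma dB^2H=6\zeta BH\le\frac{\epsilon^2}4.
\]
By Markov's inequality, a run has error at least $\epsilon$ with probability at most $1/4$. By Appendix \ref{app}, the median does so with probability at most $e^{-J/8}$. This proves the error bound in (a), and a union bound over $\X$ proves (b).

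\subsubsection{The number of elementary operations}
Preprocessing the training inputs costs $O(dL^2n^2)$. Each $M_t$ needs one Fourier sample and $dm$ coefficients, hence $O(dmLn^2)$ operations. We store only $\Psi_\omega$ and a scalar, from which $M_t\alpha_t$ is computed in $O(d)$ operations. An alias table for $\bar\alpha$ costs another $O(d)$. Finally, $x$ is preprocessed once, and step 2 costs $O(NLn^2)$ in each of the $J$ runs.\qed

\subsection{Proof of Theorem \ref{thm:states}}

For general input states we do not sample the spectrum exactly. We show instead that, within each orbit of the symmetry of Lemma \ref{lem:sym}, only a few projectors matter, and that these can be found.

\subsubsection{Reduction to a sum over orbits}
By \eqref{eq:parseval}, it suffices to estimate each of the $m^2$ sums
\[
\Gamma=\sum_\omega|\omega|\re\left(a(\omega)\overline{a'(\omega)}\right),\qquad a=a_{x,k},\quad a'=a_{x',k'},
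\]
within $\epsilon/m^2$ and with failure probability $\delta/m^2$. Primed symbols refer to $(x',k')$, and $\rho=\rho_x$.

Let $s(\omega)=\|A_\omega\|_{\rm op}$ and $b(\omega)=a(\omega)/s(\omega)$, with $b(\omega)=0$ if $s(\omega)=0$. Then $|b|\le1$. Define
\[
h(\omega)=|\omega|\,\frac{s(\omega)s'(\omega)}{s(\omega)^2+s'(\omega)^2}\,\re\left(b(\omega)\overline{b'(\omega)}\right),
\]
with $h(\omega)=0$ if the denominator vanishes. Then
\[
\Gamma=\sum_\omega s(\omega)^2h(\omega)+\sum_\omega s'(\omega)^2h(\omega).
\]
By symmetry we only treat the first sum, which we call $\Gamma_1$. From the definitions and \eqref{eq:parseval},
\begin{equation}\label{eq:h}
|h|\le L/2,\qquad s^2|h|\le L|a||a'|,\qquad\sum_\omega s(\omega)^2|h(\omega)|\le L.
\end{equation}

For $A_\omega\ne0$, let $A_\omega=sR\Pi$ be the description computed by Lemma \ref{lem:update}, with generators $S_1,\dots,S_r$. For $y\in\{\pm1\}^r$, put
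\[
\Pi^y=\prod_{i=1}^r\frac{I+y_iS_i}2.
\]
These projectors sum to $I$. Let $V_y$ be uniform among the Pauli strings $V$ with $VS_iV=y_iS_i$ for all $i$. These are $r$ independent linear conditions over $\mathbb F_2$. They hold for a fraction $2^{-r}$ of all strings, and $V_y$ can be drawn by Gaussian elimination. Define the random frequency $\omega^y=\chi_{V_y}\omega$. Lemma \ref{lem:sym} gives
\begin{equation}\label{eq:Ay}
A_{\omega^y}=\pm s\,R\,\Pi^y.
\end{equation}

\begin{lem}\label{lem:orbit}
Let $p$ be the distribution \eqref{eq:p}. For every $g:\Omega\to\mathbb R$,
\[
\sum_\omega s(\omega)^2g(\omega)=\E_{\omega\sim p}\sum_y\E_{V_y}\,g(\omega^y).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:sym}, $s$ is invariant under each bijection $\chi_V$. For a uniform Pauli string $V$, the left-hand side therefore equals $\sum_\omega s(\omega)^2\,\E_V\,g(\chi_V\omega)$. When $s(\omega)>0$, conditioning on the commutation signs of $V$ with the generators gives $\E_V\,g(\chi_V\omega)=2^{-r}\sum_y\E_{V_y}g(\omega^y)$. Finally, $s(\omega)^22^{-r}=p(\omega)$ by \eqref{eq:norms}.
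\end{proof}

Fix $0<\tau<1$. Call $\omega$ \emph{light} if $\tr(\rho A_\omega^\dagger A_\omega)<\tau s(\omega)^2$. By \eqref{eq:Ay}, $\omega^y$ is light exactly when $\tr\rho\,\Pi^y<\tau$.

\begin{lem}\label{lem:light}
We have $\sum_{\omega\text{ light}}s(\omega)^2|h(\omega)|\le L\sqrt\tau$.
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality for the factors $\rho^{1/2}R\,\Pi^y$ and $\Pi^y\rho^{1/2}$ gives
\[
|b(\omega^y)|^2=|\tr\rho R\,\Pi^y|^2\le\tr(\rho\,\Pi^y)\,\tr(\rho R\,\Pi^yR^\dagger).
\]
The last factor sums to $1$ over $y$. Lemma \ref{lem:orbit}, applied to $|b|^2$ times the indicator of the light frequencies, thus yields $\sum_{\omega\text{ light}}|a(\omega)|^2\le\tau$. The claim follows from \eqref{eq:h}, the Cauchy--Schwarz inequality and $\sum_\omega|a'(\omega)|^2\le1$.
\end{proof}

\subsubsection{The estimator}
We need two subroutines, both of cost polynomial in $n$, $L$ and $1/\tau$. They rest on the fact that $\tr(\rho R\Pi)$ is the average of $\tr(\rho RS)$ over the group generated by the $S_i$. By drawing elements $S$ and using Pauli access and \eqref{eq:hoeffding}, any such trace can be estimated within $\eta$, with failure probability $\beta$, in time polynomial in $n$, $1/\eta$ and $\log(1/\beta)$.

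\emph{Evaluating $h$.} Lemma \ref{lem:update} computes $s(\omega)$ and $s'(\omega)$ exactly. If both are nonzero, $b(\omega)$ and $b'(\omega)$ are traces of the above form times known phases. Take $\eta$ and $\beta$ to be small constant multiples of $\tau^2$, and truncate the resulting estimate to $[-L/2,L/2]$. This gives a random $\tilde h(\omega)$ with
\[
|\tilde h(\omega)|\le L/2,\qquad\E|\tilde h(\omega)-h(\omega)|\le L\tau^2.
\]

\emph{Listing the heavy projectors.} Given $\omega$ with $A_\omega\neq0$, we construct a set $\Lambda\subseteq\{\pm1\}^r$ of size at most $2/\tau$ which, with probability at least $1-\tau$, contains every $y$ with $\tr\rho\,\Pi^y\ge\tau$. We use the search of \cite{KM,SV}. The numbers $\tr\rho\,\Pi^y$ form a probability distribution, and the probability of a prefix $(y_1,\dots,y_j)$ is $\tr\rho\prod_{i\le j}\frac{I+y_iS_i}2$.

Start from the empty prefix. At each level, extend every retained prefix in both ways, and estimate the probability of each extension within $\tau/4$, with failure probability $\tau^2/(4n)$. Retain the extensions whose estimate is at least $3\tau/4$. If more than $2/\tau$ are retained, stop with $\Lambda=\emptyset$. Otherwise $\Lambda$ is the set retained at level $r$.

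At most $4n/\tau$ estimates are made, so all are accurate with probability at least $1-\tau$. In that event each retained prefix has probability at least $\tau/2$, and the search does not stop early. Also, every prefix of a $y$ with $\tr\rho\,\Pi^y\ge\tau$ is retained.

\emph{Combining the two.} Draw $\omega\sim p$ by step 1 of Algorithm \ref{alg:F}, which does not involve $\rho$. Compute $\Lambda$ and then, with fresh randomness,
\[
\Xi=\sum_{y\in\Lambda}\tilde h(\omega^y),\qquad|\Xi|\le L/\tau.
\]
We compare $\E\,\Xi$ with the expression for $\Gamma_1$ given by Lemma \ref{lem:orbit}. There are three errors.
\begin{itemize}
\item Replacing $h$ by $\tilde h$ on $\Lambda$ contributes at most $(2/\tau)L\tau^2=2L\tau$.
\item Omitted $y$ with $\tr\rho\,\Pi^y<\tau$ contribute at most $L\sqrt\tau$, by Lemmas \ref{lem:orbit} and \ref{lem:light}.
\item Given $\omega$, any other $y$ is omitted with probability at most $\tau$. By Lemma \ref{lem:orbit} and \eqref{eq:h}, these contribute at most $\tau\sum_\omega s(\omega)^2|h(\omega)|\le L\tau$.
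\end{itemize}
Hence $|\E\,\Xi-\Gamma_1|\le4L\sqrt\tau$.

We may assume $\epsilon\le1$. Choose $\sqrt\tau=\epsilon/(16Lm^2)$, so that the bias is at most $\epsilon/(4m^2)$. By \eqref{eq:hoeffding}, the average of $O(L^2m^4\tau^{-2}\epsilon^{-2}\log(2m/\delta))$ copies of $\Xi$ estimates $\Gamma_1$ within $\epsilon/(2m^2)$, with failure probability $\delta/(2m^2)$. This proves (a) for $K$.

For $\mu_\infty$, estimate all the entries of $\Kt$ and $\kappa_x$ within $\eta\le\lambda/(2d)$. Then $\|\tilde K_{\rm train}-\Kt\|_{\rm op}\le d\eta$ and $\|\tilde K_{\rm train}^{-1}\|_{\rm op}\le2/\lambda$. The resolvent identity and $\|\kappa_x\|_2\le\sqrt d\,B$ give
\begin{equation}\label{eq:pert}
\left|\tilde\kappa_x^T\tilde K_{\rm train}^{-1}Y-\mu_\infty(x)\right|\le\frac{2\sqrt d\,\|Y\|_2}{\lambda}\left(1+\frac{dB}\lambda\right)\eta.
\end{equation}
An inverse-polynomial $\eta$ therefore suffices.

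\subsubsection{The converse}
Given a Pauli string $R$, apply the single gate $e^{-i\theta\sX/2}$ to the ancilla and measure $O=\frac12\sZ\otimes(I+R)$. Then $f_\theta(x)=\frac12(1+\tr\rho_xR)\cos\theta$, so
\[
\tr\rho_xR=\sqrt{8K(x,x)}-1.
\]
An estimate of $K(x,x)$ within $\eta^2/8$, replaced by zero if negative, gives $\tr\rho_xR$ within $\eta$.\qed

\subsection{Proofs of Propositions \ref{prop:hard} and \ref{prop:sym}}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Consider a Clifford$+T$ circuit whose acceptance probability $p_{\rm acc}$ is at least $2/3$ or at most $1/3$. Replace each $T$ gate as follows. Take a fresh ancilla in $|0\rangle$ and apply a CNOT from the qubit to the ancilla. Apply $e^{-i\theta_\ell\sX/2}e^{-i\varphi_\ell\sZ/2}$ to the ancilla, with $\varphi_\ell=\pi/4$, and repeat the CNOT. Checking on the computational basis shows that this implements
\[
|\psi\rangle\otimes|0\rangle\longmapsto e^{-i\pi\sZ/8}|\psi\rangle\otimes e^{-i\theta_\ell\sX/2}|0\rangle.
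\]
Up to a phase, the original circuit is thus executed for every $\theta$.

Add one more qubit, labeled $0$, with a parameter $\theta_0$ and encoding angle zero, and measure $O=\frac12\sZ_0(I-\sZ_{\rm out})$. Then $f_\theta=p_{\rm acc}\cos\theta_0$ and $K(x,x)=p_{\rm acc}^2/2$. This is at least $2/9$ or at most $1/18$, and precision $1/20$ separates the two cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
We use a randomized form of two-copy Pauli propagation (compare \cite{Angrisani,Campbell}). Fix $j,k,k'$. By independence, the contribution of the $j$-th derivative and of the terms $O_k,O_{k'}$ to $K(x,x')$ is
\[
c_kc_{k'}\tr\left[(\rho_x\otimes\rho_{x'})\,\Phi_1\circ\cdots\circ\Phi_L(Q\otimes Q')\right].
\]
Here $\Phi_\ell$ is the average over $\theta_\ell$ of the tensor product of the conjugations generated by $G_\ell$ and $G_\ell'$, both differentiated if $\ell=j$.

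Conjugation fixes a self-adjoint $R\in\mathbf P_n$ that commutes with $G_\ell$. If they anticommute, it gives $\cos\theta_\ell\,R+\sin\theta_\ell\,\hat R$, where $\hat R=iG_\ell R\in\mathbf P_n$ is self-adjoint. For $\ell\ne j$, according to whether zero, one or two of $R,R'$ anticommute with their generators, $\Phi_\ell(R\otimes R')$ equals
\[
R\otimes R',\qquad(\E\cos\theta_\ell)\,R\otimes R',\qquad(\E\cos^2\theta_\ell)\,R\otimes R'+(\E\sin^2\theta_\ell)\,\hat R\otimes\hat R'.
\]
For $\ell=j$, the first two cases give zero, and the two weights in the third are exchanged.

In each case we either multiply by a number in $[-1,1]$ or take a convex combination of two pairs. Choosing a pair at random at each branching gives a weight $w\in[-1,1]$ and a final pair $(R,R')$ such that $w\tr(\rho_xR)\tr(\rho_{x'}R')$ is an unbiased estimator of the trace above. Pauli access and \eqref{eq:hoeffding} then estimate each of the $Lm^2$ contributions within $\epsilon/(Lm^2)$ in polynomial time. The same representation shows that $|K|\le B$, so \eqref{eq:pert} gives the statement for $\mu_\infty$.
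\end{proof}

\section{Conclusions}\label{sec:concl}
The efficient computation of the NTK does not require a Clifford encoding. Arbitrary real data can be added to every trainable angle, at any depth, and the kernel can still be estimated at a lower cost than the one previously established for Clifford encodings. The time stays polynomial for every Pauli-accessible family of input states. Hence, whenever the Gaussian-process limit applies and $1/\lambda$ is polynomially bounded, the mean prediction of these networks offers no superpolynomial quantum advantage at inverse-polynomial precision.

Our guarantees are additive, and they concern the analytic NTK and its predictor. They do not describe the training of deep networks outside the lazy regime. We have not optimized the polynomial in Theorem \ref{thm:states}, and we do not know whether the quadratic dependence on $d$ in Theorem \ref{thm:mu} is optimal. It would also be interesting to determine exactly which nonuniform initializations remain tractable when $\varphi\ne0$.

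\appendix
\section{Hoeffding's inequality}\label{app}
Let $\xi_1,\dots,\xi_N$ be independent random variables with values in an interval of length $D$, and let $\bar\xi$ be their average. Hoeffding's inequality \cite{Hoeffding} states that $\mathbb P(\bar\xi-\E\bar\xi\ge\epsilon)\le e^{-2N\epsilon^2/D^2}$ for all $\epsilon>0$. Consequently,
\begin{equation}\label{eq:hoeffding}
\mathbb P\left(|\bar\xi-\E\bar\xi|\ge\epsilon\right)\le2e^{-2N\epsilon^2/D^2}.
\end{equation}
Suppose that $J$ is odd and that each of $J$ independent estimates misses a given interval with probability at most $1/4$. Their median misses it only if more than half of them do. By the one-sided bound, this has probability at most $e^{-J/8}$.

\end{document}
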